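# The price of surplus hidden units on a finite training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a neural network lose by being wider than necessary, when it is trained to convergence on a fixed, noisy data set? We study two-layer ReLU networks with unit output weights and Gaussian inputs of dimension $N\to\infty$. The teacher has a fixed number $M$ of orthonormal hidden units, the label noise is Gaussian with variance $\sigma^2$, and there are $\alpha N$ samples, with $\alpha$ a large constant. For large widths $K\ll M\log\alpha$, we prove that every global minimiser of the training error has generalisation error asymptotic to $\kappa\sigma^2K/(2\alpha)$, where $\kappa=(10-\sqrt2)/6\approx1.43$. Counting parameters would give $\kappa=1$. The true constant is the squared ground-state energy of a spin glass with full replica symmetry breaking. The growth then stops: at every width $K\ge M$, the error is of order $\sigma^2\min(K,M\log\alpha)/\alpha$. The upper bounds extend to all critical points whose training error is not much above the teacher's. Finally, above a non-explicit, data-dependent width, stochastic gradient descent (SGD) with small decreasing steps and small random initial weights reaches a global minimum with high probability. It therefore pays the logarithm, and no more.

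## 1 Introduction

Networks used in practice are much larger than their task seems to require, and their test error suffers surprisingly little from it [1]. The teacher-student setup turns this observation into a precise question. A teacher with $M$ hidden units generates noisy labels, and a student with $K=M+L$ units learns from them. What do the $L$ surplus units cost?

Building on the theory of online learning [2, 3], Goldt et al. [4, 5] found a final error that scales as $\eta\sigma^2L$, where $\eta$ is the learning rate. Their calculation uses each sample once, and the cost it describes vanishes as $\eta\to0$. In practice, the training set is fixed and its samples are revisited. Goldt et al. explored that case by simulation and left its analysis open [4, Sec. 4.4]. Here we treat it for ReLU networks with $P=\alpha N$ samples, in the limit $N\to\infty$ with $\alpha$ large and fixed.

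**Main contributions.** Take Gaussian inputs and noise and a fixed number of orthonormal teacher units. We show that every global minimiser of the training error satisfies

$$
\epsilon_g\simeq\frac{10-\sqrt2}{6}\cdot\frac{\sigma^2L}{2\alpha}\quad(1\ll L\ll M\log\alpha),
\qquad
\epsilon_g\asymp\frac{\sigma^2M\log\alpha}{\alpha}\quad(L\gtrsim M\log\alpha).
\tag{1}
$$

A surplus unit thus costs about 43% more than its parameter count suggests, but only of order $M\log\alpha$ units are ever paid for. Both upper bounds hold at all critical points of low training error. We also prove that, for sufficiently large width, SGD with small decreasing steps from a small random initialisation finds a global minimum. The second law in (1) then describes SGD itself.

Finite training sets have been analysed for Bayes-optimal committee machines [6], and by replica and dynamical mean-field methods [7, 8]. In fixed dimension, it is known that estimation in redundant models is governed by maxima of Gaussian processes [9, 10]. For linear networks, these maxima can be computed with random matrix theory [11]. For a ReLU network in high dimension, we find that the relevant process is a solvable spin glass.

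Width-independent upper bounds are also known. Gamarnik, Kızıldağ and Zadik [12] showed that non-negative output weights control the norm of a network. For norm-penalised networks and general targets, Wang and Lin [13] bounded the estimation error by a multiple of $\min(KN\log P/P,\sqrt{N\log P/P})$. Our result is two-sided, and so determines how the error depends on the width. Its logarithm is analogous to the one in univariate convex regression [14]. Our proofs borrow the decomposition into a linearised part and a non-negative remainder from Zhou, Ge and Jin [15], and the idea of escaping units from Chizat and Bach [16].

Sec. 2 describes the model, Sec. 3 states the results, and Sec. 4 discusses their scope. All proofs are in the appendices.

## 2 Setup

### 2.1 The teacher generates a finite training set

Inputs $x\in\mathbb R^N$ are standard Gaussian. A network with weights $w=(w_1,\dots,w_K)$ computes

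$$
\phi(w,x)=\sum_{k=1}^K g(w_k\cdot x),\qquad g(t)=\max(t,0).
$$

The usual factor $1/\sqrt N$ is absorbed into the weights. The teacher $B=(b_1,\dots,b_M)$ has orthonormal weight vectors. The training set consists of $P=\lfloor\alpha N\rfloor$ independent samples with labels $y^\mu=\phi(B,x^\mu)+\sigma\zeta^\mu$. Here $\sigma>0$, and the $\zeta^\mu$ are standard Gaussian and independent of the inputs.

"With high probability" means with probability tending to one as $N\to\infty$ at fixed $M,\sigma,\alpha$. The width $K$ may depend on $N$ in any way.

### 2.2 The student is trained to convergence

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ under the input distribution. A subscript $P$ denotes the corresponding average over the training set. With $h=\phi(w,\cdot)-\phi(B,\cdot)$, the generalisation and training errors are

$$
\epsilon_g(w)=\tfrac12\|h\|^2,\qquad E(w)=\tfrac12\|h-\sigma\zeta\|_P^2 .
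$$

There is no weight decay. Global minimisers exist at every width, because the possible predictions on the training set form a finite union of polyhedral cones.

At step $t$, SGD draws $\mu$ uniformly and independently, and updates

$$
w_k\leftarrow w_k-\eta_t\,[\phi(w,x^\mu)-y^\mu]\,\mathbf 1\{w_k\cdot x^\mu>0\}\,x^\mu .
$$

We call $w$ *critical* if there are subgradients $p_k^\mu\in\partial g(w_k\cdot x^\mu)\subset[0,1]$ with

$$
\sum_\mu[\phi(w,x^\mu)-y^\mu]\,p_k^\mu\,x^\mu=0\quad\text{for all }k. \tag{2}
$$

This includes all Clarke stationary points, and hence all local minima. We call $w$ *well trained* if it is critical and $E(w)\le E(B)+e_0$, where $e_0>0$ depends only on $M$ and is fixed in Appendix D. For $K\ge M$, every global minimiser is well trained.

## 3 Asymptotic generalisation of over-parameterised students on a finite training set

### 3.1 A surplus unit costs more than its parameters

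Let $\kappa=(10-\sqrt2)/6$.

**Theorem 1.** *Fix $M$, $\sigma>0$ and $\beta\in(0,1)$. There are constants $K_0(M,\beta)$, $t_0(\beta)>0$ and $\alpha_0(M,\sigma,\beta)$ such that, for $\alpha\ge\alpha_0$, the following hold with high probability.*

*(a) For all $K\ge K_0$, every well-trained student of width $K$ satisfies*
$$\epsilon_g\le(1+\beta)\,\frac{\kappa\sigma^2K}{2\alpha}.$$

*(b) For all $K_0\le K\le t_0M\log\alpha$, every global minimiser of width $K$ satisfies*
$$\epsilon_g\ge(1-\beta)\,\frac{\kappa\sigma^2K}{2\alpha}.$$

#### Discussion

The mechanism is as follows. A surplus unit points along $b_n+\delta e$, where $\delta$ is small and $e\perp b_n$ is a unit vector. Another unit compensates its first-order effect. What remains is a non-negative bump, supported near the kink of the teacher unit.

The student chooses $e$ to correlate this bump with the label noise. As $\delta\to0$, the normalised correlation becomes a Gaussian process on the sphere with covariance

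$$
\xi(q)=\frac{(2-2q)^{3/2}-2+6q}{4},\qquad q=e\cdot e'. \tag{3}
$$

A regular model has $\xi(q)=q$, whose maximum is about $\sqrt N$. The process (3) is a mixed spherical spin glass, and its maximum is about $\sqrt{\kappa N}$.

Bumps are non-negative, so they cannot cancel, and several units can do no better together than separately. Bumps at very different scales $\delta$ are nearly orthogonal, so this limit is attained. Many interacting units therefore reduce to copies of a single spin glass.

### 3.2 The cost saturates at a logarithmic width

Let $K_{\rm eff}=\min(K,M\log\alpha)$.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. For $\alpha\ge\alpha_0(M,\sigma)$, with high probability and simultaneously for all $K\ge M$:*

*(a) every well-trained student of width $K$ has $\epsilon_g\le C\sigma^2K_{\rm eff}/\alpha$;*

*(b) every global minimiser of width $K$ has $\epsilon_g\ge c\,\sigma^2K_{\rm eff}/\alpha$.*

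#### Discussion

Many bumps at the same teacher unit and the same scale overlap strongly, and together fit only a constant multiple of the noise that one of them fits. Very narrow bumps are too weak to matter. This leaves of order $\log\alpha$ useful scales per teacher unit. Once they are occupied, further units change the error by at most a constant factor, even when parameters far outnumber samples.

### 3.3 SGD reaches the saturated error in very wide students

Let $E_*$ be the minimum of the training error over all widths.

**Theorem 3.** *Fix inputs such that every nonzero $\theta$ has $\theta\cdot x^\mu>0$ for some $\mu$. Fix labels outside a Lebesgue-null set. Initialise $w_k=u_k/K$, with independent standard Gaussian vectors $u_k$.*

*There are sets $G_K$ of initial conditions, whose probability tends to one as $K\to\infty$, with the following property. For each initial condition in $G_K$ and each $\beta>0$, there is $\eta_*>0$ such that SGD with any deterministic positive schedule satisfying*
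$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2\le\eta_*$$
*has $E(w^t)\to E_*$ with probability at least $1-\beta$.*

**Corollary.** *In the setting of Theorem 2, the training set satisfies these hypotheses with high probability. For $K\ge M\log\alpha$, on the event that $E(w^t)\to E_*$,*

$$
c\,\frac{\sigma^2M\log\alpha}{\alpha}\le\liminf_{t\to\infty}\epsilon_g(w^t)\le\limsup_{t\to\infty}\epsilon_g(w^t)\le C\,\frac{\sigma^2M\log\alpha}{\alpha}.
$$

## 4 Discussion

### 4.1 The regularisation comes from the architecture

A very wide student trained as in Theorem 3 is worse than the least-squares student of width $M$ by a factor of order $\log\alpha$. SGD therefore does not remove the cost of over-parameterisation. The cost is capped because units with positive output weights cannot cancel each other's bumps. For the same reason these students never interpolate: inequality (15) below shows that their training error stays close to $\sigma^2/2$.

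### 4.2 What the results do not cover

The width required in Theorem 3 depends on the training set, and the proof gives no useful bound on it. At moderate widths, we bound the error of well-trained students from above, but we do not show that SGD finds one or that it attains the slope $\kappa$. The saturated error is determined only up to universal constants. Sigmoidal units can cancel and are not covered. Nor is the regime of small $\alpha$, where [4] observed that extra units can help.

## 5 Concluding perspectives

For ReLU committee machines with an orthonormal teacher and large $\alpha$, the linear growth of the error found in online learning has a counterpart for least squares on a fixed training set. Its slope is set by a spin glass, and it ends at a width of order $M\log\alpha$. Two natural next steps are to compute the full crossover as a function of $K/(M\log\alpha)$, and to find the slope that SGD selects at moderate width.

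---

# APPENDICES

Throughout, $c,C$ are universal constants and $C_M$ depends only on $M$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to\infty$ at fixed $M,\sigma,\beta$, uniformly in $N$, $K$ and $w$. We take $\alpha$ large and $\beta$ small. We use Gaussian concentration, the Sudakov–Fernique inequality, Dudley's entropy bound and the VC law of large numbers in their standard forms [17].

## A The geometry of a wide student

### A.1 Decomposing the student into a linearised part and bumps

For a unit vector $b$ and any vector $w$, define the bump and the wedge

$$
\rho_{b,w}(x)=g(w\cdot x)-\mathbf 1\{b\cdot x>0\}\,w\cdot x,\qquad S(b,w)=\{x:(b\cdot x)(w\cdot x)\le0\}.
$$

For every vector $v$,

$$
0\le\rho_{b,w}\le|(w-b)\cdot x|\,\mathbf 1_{S(b,w)},\qquad\|(v\cdot x)\mathbf 1_{S(b,w)}\|^2\le C|w-b|\,|v|^2. \tag{4}
$$

The last bound follows by using polar coordinates in the plane of $b$ and $w$.

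Discard the student's zero units. Write $w_k=m_k\theta_k$ with $|\theta_k|=1$, and call $m_k$ the *mass* of the unit. Let $b(k)$ be a nearest point to $\theta_k$ among $\pm b_1,\dots,\pm b_M$. Put $d_k=|\theta_k-b(k)|$ and $\rho_k=\rho_{b(k),\theta_k}$. With $\chi_n=\mathbf 1\{b_n\cdot x>0\}$, off the teacher's hyperplanes we have

$$
h=\ell+\sum_km_k\rho_k,\qquad\ell=v_0\cdot x+\sum_{n=1}^M\chi_n\,v_n\cdot x .
$$

If $z_b$ is the sum of the $w_k$ with $b(k)=b$, the coefficients are

$$
v_0=\sum_nz_{-b_n},\qquad v_n=z_{b_n}-z_{-b_n}-b_n. \tag{5}
$$

Let $T$ be the space of all functions of the form $\ell$, and put $|\ell|_1=\sum_{n=0}^M|v_n|$. Then

$$
|\ell|_1\le C_M\|\ell\|,\qquad|\langle\ell,\rho_k\rangle|\le C|\ell|_1d_k^2. \tag{6}
$$

The second bound follows from (4). For the first, split each $v_n$ into its components inside and orthogonal to the teacher's span. The two parts of $\ell$ are orthogonal. The orthogonal components are controlled because $1,\chi_1,\dots,\chi_M$ are linearly independent. The inside components form a space whose dimension does not depend on $N$. On it, $\ell=0$ forces $v_0+\sum_n\chi_nv_n=0$ in every orthant, and hence all $v_n=0$.

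### A.2 The error controls the mass at every scale

Call a unit *far* if $d_k>1/2$. For $s\ge1$, the *cell* $(n,s)$ consists of the units with $b(k)=\pm b_n$ and $2^{-s-1}<d_k\le2^{-s}$. Denote the corresponding total masses by $m_{\rm far}$ and $m_{n,s}$.

**Lemma 1.** *Every student satisfies*

$$
\sum_km_k\le M+C\|h\|,\qquad m_{\rm far}\le C\sqrt M\|h\|,\qquad\sum_{n,s}2^{-3s}m_{n,s}^2\le C\|h\|^2. \tag{7}
$$

*Moreover, for every $\delta>0$,*

$$
\sum_km_kd_k\le C_M(\|h\|+\|h\|^{2/3}),\qquad\sum_{d_k\le\delta}m_kd_k^2\le C_M\sqrt\delta\,\|h\|,\qquad|\ell|_1\le C_M\|h\|. \tag{8}
$$

*Proof.* Let $H_j$ be the orthonormal Hermite polynomials and $g_j$ the Hermite coefficients of $g$. Recall that $g_0>0$, that $g_{2j}^2\asymp j^{-5/2}$, and that $\langle g(\theta\cdot x),H_j(b\cdot x)\rangle=g_j(\theta\cdot b)^j$ for unit vectors. Set

$$
\tau_0=\sum_km_k-M,\qquad\tau_{n,j}=\sum_km_k(\theta_k\cdot b_n)^{2j}-1\quad(j\ge1).
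$$

The functions $1$ and $H_{2j}(b_n\cdot x)$ are orthonormal, so Bessel's inequality gives

$$
\tau_0^2+\sum_{n,j}j^{-5/2}\tau_{n,j}^2\le C\|h\|^2 .
$$

This proves the first bound in (7). Since $\sum_n(\theta\cdot b_n)^4\le\max_n(\theta\cdot b_n)^2$, we also have

$$
\tau_0-\sum_n\tau_{n,2}=\sum_km_k\Big(1-\sum_n(\theta_k\cdot b_n)^4\Big)\ge c\,m_{\rm far},
$$

which proves the second.

For the third, take $4^s\le j<2\cdot4^s$. A unit in cell $(n,s)$ has $|\theta_k\cdot b_n|=1-d_k^2/2$, so $(\theta_k\cdot b_n)^{2j}\in[e^{-4},e^{-1/4}]$. Since $t^{2j}-t^{4j}\ge0$ on $[-1,1]$, it follows that $\tau_{n,j}-\tau_{n,2j}\ge c\,m_{n,s}$. Square this, multiply by $j^{-5/2}$, and sum over $j,s,n$.

By (7), $m_{n,s}\le\min(M+C\|h\|,\,C2^{3s/2}\|h\|)$. Summing geometric series gives the first two bounds in (8). Finally, (6) gives

$$
\|\ell\|^2\le\|\ell\|\|h\|+C_M\|\ell\|\sum_km_kd_k^2,
$$

which yields the last bound. ∎

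## B Uniform estimates on the training set

### B.1 Training averages approximate population averages

Put $\gamma=C\alpha^{-1/2}\log\alpha$ and $\delta_0=\alpha^{-2/5}$. Call a function $f=(v\cdot x)\mathbf 1_S$ *elementary* if $S$ is an intersection of at most two open or closed half-spaces, and $|f|\le|u\cdot x|$ for some unit vector $u$. Each $\rho_{b,w}/|w-b|$ is a sum of two elementary functions.

**Lemma 2.** *With high probability, $|\langle f,f'\rangle_P-\langle f,f'\rangle|\le\gamma$ for all elementary $f,f'$.*

*Proof.* Clip $ff'$ to $[-R^2,R^2]$, where $R^2=32\log\alpha$. Its level sets are Boolean combinations of boundedly many inequalities, each of degree at most two in $O(N)$ parameters. They therefore have VC dimension at most $CN$ [18], and their empirical frequencies are uniformly accurate to $C\alpha^{-1/2}$. Integrating over levels bounds the error for the clipped product by $CR^2\alpha^{-1/2}$.

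Clipping changes $ff'$ by at most $2\psi_u^2+2\psi_{u'}^2$, where $\psi_u=(|u\cdot x|-R/2)_+$. For $|u|\le2$ we have $\|\psi_u\|\le C\alpha^{-1/2}$. The map $u\mapsto\|\psi_u\|_P$ is convex, and the unit sphere lies in the convex hull of at most $5^N$ vectors of length two. At each of these, $\|\psi_u\|_P$ is a $2/\sqrt P$-Lipschitz function of the inputs. Gaussian concentration and a union bound give $\sup_{|u|=1}\|\psi_u\|_P\le C\alpha^{-1/2}$. Clipping thus costs at most $C/\alpha$. ∎

We work on this event from now on. By (4), for unit $b$ and any $w,v$,

$$
\|(v\cdot x)\mathbf 1_{S(b,w)}\|_P^2\le C(|w-b|+\gamma)|v|^2. \tag{9}
$$

The difference $|\rho_{b,w}-\rho_{b,w'}|$ is at most $|(w-w')\cdot x|$ and vanishes outside $S(b,w)\cup S(b,w')$. Hence, if $w,w'$ are within $\delta\ge\delta_0$ of $b$,

$$
\|\rho_{b,w}-\rho_{b,w'}\|_P\le C\sqrt\delta\,|w-w'|. \tag{10}
$$

Expanding $h$ in elementary functions and using (8), every student satisfies

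$$
\big|\|h\|_P^2-\|h\|^2\big|\le C_M\gamma(\|h\|^2+\|h\|^{4/3})\le o(1)\,(\|h\|^2+1/\alpha). \tag{11}
$$

The last step uses Young's inequality and $\gamma\alpha^{1/3}\to0$. In the same way, $\|\ell\|_P=(1+o(1))\|\ell\|$ uniformly on $T$.

### B.2 Correlations with the noise

Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the restriction of $T$ to the training inputs. Its rank is at most $(M+1)N$, so $\|\Pi\zeta\|_P\le C\sqrt{M/\alpha}$ with high probability. From now on, $b$ ranges over the vectors $\pm b_n$, and $A$ is either $I$ or $I-\Pi$.

**Lemma 3.** *With high probability, the following hold for all $\delta\in[\delta_0,2]$.*

*(a) If $|w-b|\le\delta$, then $|\langle\zeta,A\rho_{b,w}\rangle_P|\le C\delta^{3/2}/\sqrt\alpha$.*

*(b) Let $\theta$ be a unit vector with $|\theta-b|\le\delta$, let $p^\mu\in\partial g(\theta\cdot x^\mu)$, and put $\pi^\mu=g(b\cdot x^\mu)-p^\mu\,b\cdot x^\mu$. Then $|\langle\zeta,\pi\rangle_P|\le C\delta^{3/2}/\sqrt\alpha$.*

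*Proof.* Condition on the inputs. Both processes are Gaussian, with variance at most $C\delta^3/P$ by (9). The number of pairs consisting of $b$ and a dyadic $\delta$ does not depend on $N$. By concentration, it suffices to bound the expected suprema.

For (a), use (10) and compare with a linear process by Sudakov–Fernique.

For (b), first suppose that $\theta$ is orthogonal to no input, and write $\pi_\theta$ for $\pi$. Two such vectors differ only on $S(\theta,\theta')$. Where they differ, the difference has size $|b\cdot x|\le|(\theta-b)\cdot x|+|(\theta'-b)\cdot x|$. By (9),

$$
\|\pi_\theta-\pi_{\theta'}\|_P^2\le C\delta^2(|\theta-\theta'|+\gamma).
$$

For $\sqrt{\gamma/\delta}\le t\le1$, the covering number at radius $Ct\delta^{3/2}$ is therefore at most $(C/t^2)^N$. At smaller radii, it is at most the number of sign patterns, which is at most $(C\alpha)^N$. Dudley's bound gives

$$
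C\delta^{3/2}\alpha^{-1/2}\big(1+\sqrt{(\gamma/\delta)\log\alpha}\big)\le C\delta^{3/2}\alpha^{-1/2}.
$$

Almost surely, the inputs orthogonal to any given unit vector are linearly independent. All sign choices on them are then realised by arbitrarily small perturbations of $\theta$. A general $\pi$ is thus a convex combination of vectors already treated, with $2\delta$ in place of $\delta$. ∎

## C One surplus unit is a spherical spin glass

### C.1 Calculation of the ground-state energy

We use the zero-temperature Crisanti–Sommers formula [19], proved in [20, 21]. Let $\xi$ be a polynomial with non-negative coefficients. Let $H$ be the centred Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\xi(e\cdot e')$. Then

$$
\lim_{N\to\infty}\frac{\mathbb E\max H}{\sqrt N}=\frac12\inf_\varphi\Big[\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dq\Big], \tag{12}
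$$

where $\varphi$ ranges over positive, non-increasing, concave functions on $[0,1]$. In those references, $\xi'(0)$ appears as the square of an external field. By rotation invariance this is equivalent to a linear term. A constant term does not affect the expectation.

**Lemma 4.** *For the covariance (3), $\mathbb E\max H/\sqrt N\to\sqrt\kappa$.*

*Proof.* The Taylor coefficients of (3) are non-negative, and $\xi'(1)=3/2$. Let $\xi_p$ be its truncation at degree $p$, and put $\omega_p=\xi'(1)-\xi_p'(1)$, so that $\omega_p\to0$. By Sudakov–Fernique, the omitted part of $H$ has expected maximum at most $\sqrt{N\omega_p}$. Since $\xi'(0)>0$, near-minimisers in (12) satisfy $\varphi\le\varphi(0)\le C$, so truncation changes the infimum by at most $C\omega_p$. Hence (12) holds for (3).

With $d=\sqrt{2-2q}$, we have $\xi'=\frac34(2-d)$ and $\xi''=3/(4d)$. The equation $\xi'(q)=q\xi''(q)$ is solved by $d_*=2-\sqrt2$, that is, by $q_*=1-d_*^2/2$. Put $\lambda=\sqrt{\xi''(q_*)}$.

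On $[q_*,1]$, the integrand in (12) is at least $2\sqrt{\xi''}$. On $[0,q_*]$, use $1/\varphi\ge2\lambda-\lambda^2\varphi$, together with $\xi''\le\lambda^2$ and $\varphi\le\varphi(0)$. This gives

$$
\xi'(0)\varphi(0)+\int_0^{q_*}\Big(\xi''\varphi+\frac1\varphi\Big)dq\ge2\lambda q_*+\varphi(0)\big(\xi'(q_*)-q_*\lambda^2\big)=2\lambda q_* .
$$

Both bounds are attained by $\varphi(q)=\xi''(\max(q,q_*))^{-1/2}$. This function is the minimum of a constant and a multiple of $(1-q)^{1/4}$, so it is concave and non-increasing. Adding an arbitrarily small constant makes it positive at $q=1$. The limit is therefore

$$
\lambda q_*+\int_{q_*}^1\sqrt{\xi''}\,dq=\frac{\sqrt3}{2\sqrt{d_*}}\Big(1+\frac{d_*^2}{6}\Big),
$$

whose square is $(10-\sqrt2)/6$. ∎

The optimiser is strictly concave on all of $(q_*,1)$. This is what full replica symmetry breaking means at zero temperature.

### C.2 Transfer to the training set

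Put $a(\delta)^2=2\delta^3/(3\pi)$. Let $e,e'$ be unit vectors orthogonal to $b$. In the variables $b\cdot x=\delta t$ and $z=e\cdot x$,

$$
\rho_{b,b+\delta e}=\delta f_z(t),\qquad f_z(t)=(|z|-|t|)_+\mathbf 1\{tz<0\}
$$

almost everywhere. Direct integration gives

$$
\int f_zf_{z'}\,dt=\tfrac1{12}\big(|z-z'|^3-|z|^3-|z'|^3+3zz'(|z|+|z'|)\big).
$$

The Gaussian density at $\delta t$ differs from $(2\pi)^{-1/2}$ by at most $C\delta^2t^2$. Averaging over $z,z'$, and using $\mathbb E|z|^3=2\sqrt{2/\pi}$, we obtain

$$
\langle\rho_{b,b+\delta e},\rho_{b,b+\delta e'}\rangle=a(\delta)^2\big(\xi(e\cdot e')+O(\delta^2)\big), \tag{13}
$$

with a universal implied constant.

**Lemma 5.** *There is $\delta_1(\beta)>0$ such that, with high probability, for all $b$ and all $\delta\in[\delta_0,2\delta_1]$,*

$$
\max_e\langle\zeta,A\rho_{b,b+\delta e}\rangle_P\le(1+\beta)\,a(\delta)\sqrt{\kappa/\alpha}.
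$$

*For $A=I$, the maximum is also at least $(1-\beta)\,a(\delta)\sqrt{\kappa/\alpha}$.*

*Proof.* Fix $b$ and $\delta$, and condition on the inputs. Consider the Gaussian process

$$
Y(e)=\sqrt P\,\langle\zeta,\rho_{b,b+\delta e}\rangle_P/a(\delta)
$$

on the unit sphere of $b^\perp$. By (13) and Lemma 2, its covariance is within $C(\delta^2+\gamma/\delta)$ of that of $H$. By (10), its increments have standard deviation at most $C|e-e'|$. With $d=|e-e'|$, the increments of $H$ have variance $(3d^2-d^3)/2\in[d^2/2,3d^2/2]$.

Take a maximal $\tau$-separated subset of the sphere. By Dudley's bound, restricting either process to it changes the expected maximum by at most $C\tau\sqrt{N\log(1/\tau)}$. On this subset, the increment variances agree up to a relative error $C(\delta^2+\gamma/\delta)/\tau^2$.

Choose $\tau$ small, then $\delta_1$ small, then $\alpha$ large. Sudakov–Fernique in both directions, Lemma 4 and concentration give both claims for $A=I$, with $\beta/2$ in place of $\beta$. Applying $I-\Pi$ only decreases increments, so the upper bound persists.

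Finally, apply this on a geometric grid of values of $\delta$ with ratio $1+\tau$. The size of the grid does not depend on $N$. By (10), Dudley's bound and concentration, moving $\delta$ to the grid changes the maximum by at most $C\tau\sqrt{\log(1/\tau)}\,\delta^{3/2}/\sqrt\alpha$. ∎

## D Upper bounds on the generalisation error

### D.1 How much noise a student can fit

**Proposition 6.** *With high probability, every student of width $K\ge M$ satisfies*

$$
\langle\zeta,h\rangle_P\le\sqrt{U/\alpha}\,\|h\|+o(1/\alpha)
$$

*with $U=CK_{\rm eff}$. If $K\ge K_0(M,\beta)$, the same holds with $U=(1+C\beta)\kappa K$.*

*Proof.* Since $(I-\Pi)\ell=0$,

$$
\langle\zeta,h\rangle_P=\langle\Pi\zeta,h\rangle_P+\sum_km_k\langle\zeta,(I-\Pi)\rho_k\rangle_P .
$$

Consider the first term, the far units, and the units with $d_k<\delta_0$. By (7), (11) and Lemma 3(a), they contribute at most $C\sqrt{M/\alpha}\,\|h\|+o(1/\alpha)$ in total. Here we used $\delta_0^{3/2}=o(\alpha^{-1/2})$.

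Any collection of the remaining units that lies in $J$ cells contributes at most

$$
C\alpha^{-1/2}\sum_{\text{these cells}}2^{-3s/2}m_{n,s}\le C\sqrt{J/\alpha}\,\|h\|,
$$

by Cauchy–Schwarz and (7). The remaining units occupy at most $\min(K,CM\log\alpha)$ cells. This proves the first claim.

For the second, the units with $d_k>\delta_1$ occupy at most $CM\log(1/\delta_1)$ cells. Call a unit *fine* if $\delta_0\le d_k\le\delta_1$, and put $F=\sum_{\rm fine}m_k\rho_k$. A fine $\theta_k$ is a positive multiple of $b(k)+\delta e$ with $d_k\le\delta\le2d_k$. By Lemma 5 and (13), for small $\delta_1$ the fine units contribute at most

$$
(1+2\beta)\sqrt{\kappa/\alpha}\sum_{\rm fine}m_k\|\rho_k\|\le(1+2\beta)\sqrt{\kappa K/\alpha}\,\|F\|.
$$

The last step uses Cauchy–Schwarz and $\langle\rho_j,\rho_k\rangle\ge0$. Using positivity again, together with (6) and (8),

$$
\|F\|^2\le\langle F,h-\ell\rangle\le\|F\|\|h\|+C_M\sqrt{\delta_1}\,\|h\|^2 .
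$$

Decrease $\delta_1$, depending on $M$ and $\beta$, so that $\|F\|\le(1+\beta)\|h\|$. Then choose $K_0$ with $M\log(1/\delta_1)\le\beta^2K_0$. ∎

### D.2 Proof of Theorems 1(a) and 2(a)

Let $w$ be well trained. Then $\|h\|_P^2\le2\sigma\langle\zeta,h\rangle_P+2e_0$. By (11) and Proposition 6, $\|h\|^2\le4e_0$ for large $\alpha$.

*Each teacher unit has a close student unit.* By (8), each $z_b$ is within $C_M\|h\|^{2/3}$ of $b$ times the total mass assigned to $b$. Also, all $|v_n|\le C_M\|h\|$. Take inner products with $b_n$ in (5). The mass assigned to $-b_n$ is then at most $C_M\|h\|^{2/3}$, and the mass assigned to $b_n$ is within $C_M\|h\|^{2/3}$ of one. For small $e_0(M)$, the units assigned to $b_n$ that are not far thus have mass at least $1/2$.

Let $k(n)$ be the closest of them to $b_n$, at distance $\hat d_n$. If $\hat d_n>0$, Cauchy–Schwarz gives

$$
\tfrac12\le\sum_{s:\,2^{-s}\ge\hat d_n}m_{n,s}\le C\hat d_n^{-3/2}\Big(\sum_s2^{-3s}m_{n,s}^2\Big)^{1/2}.
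$$

By (7), it follows that $\sum_n\hat d_n^3\le C\|h\|^2$.

*Criticality gives an identity for the error.* Put $r=h-\sigma\zeta$ and $\pi_n=g(b_n\cdot x)-p_{k(n)}\,b_n\cdot x$. Pairing (2) with $w_k$ and summing over $k$ gives $\langle r,\phi(w,\cdot)\rangle_P=0$. Pairing (2) for $k(n)$ with $b_n$ gives $\langle r,g(b_n\cdot x)\rangle_P=\langle r,\pi_n\rangle_P$. Therefore

$$
\|h\|_P^2=\sigma\langle\zeta,h\rangle_P+\sigma\sum_n\langle\zeta,\pi_n\rangle_P-\sum_n\langle h,\pi_n\rangle_P. \tag{14}
$$

By Lemma 3(b), the second term is at most $C\sigma\sqrt{M/\alpha}\,\|h\|+o(1/\alpha)$.

For the third term, note that $0\le\pi_n\le|(\theta_{k(n)}-b_n)\cdot x|$, and that $\pi_n$ is supported on $S(b_n,\theta_{k(n)})$. Since $h\ge\ell$, (8) and (9) give

$$
-\langle h,\pi_n\rangle_P\le-\langle\ell,\pi_n\rangle_P\le C|\ell|_1\max(\hat d_n,\delta_0)^2\le C_M\|h\|\big(\|h\|^{4/3}+\delta_0^2\big).
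$$

Insert these bounds, (11) and Proposition 6 into (14):

$$
\big(1-o(1)-C_M\|h\|^{1/3}\big)\|h\|^2\le\frac{\sigma}{\sqrt\alpha}\big(\sqrt U+C\sqrt M\big)\|h\|+o(1/\alpha).
$$

Fix $e_0(M)$ small enough that also $C_M\|h\|^{1/3}\le1/2$. Taking $U=CK_{\rm eff}$ proves Theorem 2(a).

In particular $\|h\|=o(1)$, so the bracket on the left is $1-o(1)$. Taking $U=(1+C\beta)\kappa K$ now gives $\|h\|^2\le(1+C\beta)\kappa\sigma^2K/\alpha$ for $K\ge K_0$. After rescaling $\beta$, this is Theorem 1(a). ∎

## E Lower bounds on the generalisation error

Define the largest gain in training error at width $K$ by

$$
\Delta_K=2\big(E(B)-\min_wE(w)\big)=\max_w\big(2\sigma\langle\zeta,h\rangle_P-\|h\|_P^2\big).
$$

It is non-decreasing in $K$. By (11) and Proposition 6, every global minimiser satisfies

$$
\Delta_K\le2\sigma\sqrt{U/\alpha}\,\|h\|-(1-o(1))\|h\|^2+o(1/\alpha). \tag{15}
$$

A large gain therefore forces a large generalisation error. We construct students with a large gain.

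### E.1 A student of the teacher's width

Let $\ell=\sum_{n\ge1}\chi_nv_n\cdot x$ be the least-squares fit to $\sigma\zeta$ among functions of this form. Restriction to the training set is injective on $T$, so this is a projection of rank $MN$. Thus $\|\ell\|_P^2\to\sigma^2M/\alpha$ in probability, and $|v_n|=O(\alpha^{-1/2})\le\delta_0$.

The student $w_n=b_n+v_n$ has $h=\ell+\sum_n\rho_{b_n,w_n}$. By (10) and Lemma 3(a), the sum has empirical norm $o(\alpha^{-1/2})$ and correlation $o(1/\alpha)$ with $\zeta$. Hence

$$
\Delta_M\ge\sigma^2M/(2\alpha). \tag{16}
$$

### E.2 A student with one surplus unit per scale

Take $\Lambda=\Lambda(\beta)$ large, put $t_0=1/(8\log\Lambda)$, and let $1\le J\le t_0\log\alpha$. The scales $\lambda_j=\alpha^{-1/8}\Lambda^{-j}$, for $1\le j\le J$, lie in $[\alpha^{-1/4},\alpha^{-1/8}]$.

Let $e_{nj}$ attain the maximum in Lemma 5 for $b=b_n$, $\delta=\lambda_j$ and $A=I$. With $\nu=\sigma\sqrt{\kappa/\alpha}$ and $m_j=\nu/a(\lambda_j)$, define $M(J+1)$ units by

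$$
w_{nj}=m_j(b_n+\lambda_je_{nj}),\qquad w_{n0}=b_n-\sum_{j=1}^Jw_{nj}.
$$

For each $n$ the units sum to $b_n$, so the linearised part vanishes:

$$
h=\nu\sum_{n}\sum_{j=1}^J\hat\rho_{nj}+\sum_n\rho_{b_n,w_{n0}},\qquad\hat\rho_{nj}=\frac{\rho_{b_n,b_n+\lambda_je_{nj}}}{a(\lambda_j)} .
$$

We have $\sum_jm_j=O(\alpha^{-1/8})$ and $\sum_jm_j\lambda_j=O(\alpha^{-3/8})$. Thus $w_{n0}$ has length $1+o(1)$ and makes an angle $O(\alpha^{-3/8})$ with $b_n$. The last sum in $h$ has empirical norm $O(\alpha^{-9/16})$ and correlation $o(1/\alpha)$ with $\zeta$.

It remains to show that the $\hat\rho_{nj}$ are nearly orthonormal on the training set.

- By (13) and Lemma 2, $\|\hat\rho_{nj}\|_P^2=1+o(1)$.
- For equal $n$, apply (4) and (9) on the narrower wedge. This gives $\langle\hat\rho_{nj},\hat\rho_{nj'}\rangle_P\le C\Lambda^{-|j-j'|/2}$.
- For $n\ne n'$, the product vanishes unless $|b_n\cdot x|\le\lambda_j|e_{nj}\cdot x|$ and $|b_{n'}\cdot x|\le\lambda_{j'}|e_{n'j'}\cdot x|$. Truncate $|e_{nj}\cdot x|$ and $|e_{n'j'}\cdot x|$ at $\log\alpha$, and use the independence of $b_n\cdot x$ and $b_{n'}\cdot x$. The population inner product is then at most $C\sqrt{\lambda_j\lambda_{j'}}\log^4\alpha$. Lemma 2 adds at most $C\gamma\alpha^{1/4}$. Both terms are $o(1/\log\alpha)$.

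For large $\Lambda$, it follows that $\|\sum\hat\rho_{nj}\|_P^2\le(1+\beta)MJ$. Lemma 5 gives $\sigma\langle\zeta,\hat\rho_{nj}\rangle_P\ge(1-\beta)\nu$. Therefore

$$
\Delta_{M(J+1)}\ge(1-3\beta)\nu^2MJ-o(1/\alpha)\ge(1-4\beta)\,\kappa\sigma^2MJ/\alpha. \tag{17}
$$

### E.3 Proof of Theorems 1(b) and 2(b)

For Theorem 2(b), fix a small universal $\beta$. If $K<2M$, use (16). Otherwise use (17) with $J=\min(\lfloor K/M\rfloor-1,\lfloor t_0\log\alpha\rfloor)$. In both cases $\Delta_K\ge c\sigma^2K_{\rm eff}/\alpha$. Then (15) with $U=CK_{\rm eff}$ gives $\|h\|\ge c\sigma\sqrt{K_{\rm eff}/\alpha}$.

For Theorem 1(b), take $J=\lfloor K/M\rfloor-1$. Enlarging $K_0$ ensures that $MJ\ge(1-\beta)K$. Put $X=\|h\|/(\sigma\sqrt{\kappa K/\alpha})$. Inequalities (15) and (17) give

$$
1-C\beta\le2(1+C\beta)X-(1-\beta)X^2 .
$$

Hence $X\ge1-C\sqrt\beta$. Renaming the tolerance completes the proof. ∎

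## F Convergence of SGD in very wide students

In this appendix the training set is fixed. Constants may depend on it, but not on $K$. Write $u_k=Kw_k$, and let $r=\phi(w,\cdot)-y\in\mathbb R^P$ be the residual.

By the hypothesis on the inputs and compactness, $\sum_\mu g(u\cdot x^\mu)\ge c|u|$. A bound on $E$ therefore bounds the total mass $K^{-1}\sum_k|u_k|$.

### F.1 There are finitely many critical residuals

For a sign pattern $F\in\{-,0,+\}^P$, let $L_F$ be the space of vectors orthogonal to every $x^\mu$ with $F_\mu=0$. Define $A_F:L_F\to\mathbb R^P$ by

$$
(A_Fv)^\mu=\mathbf 1\{F_\mu=+\}\,v\cdot x^\mu,
$$

and take adjoints with respect to $\langle\cdot,\cdot\rangle_P$. If $u_k$ has pattern $F_k$, then $g(u_k\cdot x)=A_{F_k}u_k$ on the training set.

For a set $\mathcal F$ of patterns, let $S_{\mathcal F}$ be the sum of the ranges of the corresponding $A_F$. Let $\mathcal R$ be the finite set of vectors $\mathrm{Proj}_{S_{\mathcal F}}y-y$. Distinct projections define distinct quadratic forms. So, for $y$ outside a null set, distinct elements of $\mathcal R$ have distinct *levels* $\frac12\|\bar r\|_P^2$. Choose $\Gamma\in(0,1]$ no larger than any gap between levels.

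Put $\Psi=K^{-1}\sum_k|u_k|\,|A_{F_k}^*r|^2$. Then

$$
\mathrm{dist}(r,\mathcal R)\le C\Psi^{1/3}. \tag{18}
$$

To see this, let $\mathcal F$ consist of the patterns carrying mass greater than $\Psi^{1/3}$. For each of them, $|A_F^*r|\le\Psi^{1/3}$, so the projection of $r$ onto $S_{\mathcal F}$ has norm at most $C\Psi^{1/3}$. The other patterns carry mass at most $C\Psi^{1/3}$ in total, so $r+y$ is within $C\Psi^{1/3}$ of $S_{\mathcal F}$. Together these facts give (18).

The predictions of students of all widths form a polyhedral cone, so $E_*$ is attained. A minimiser has $\Psi=0$, so $E_*$ is a level.

Suppose that $\bar r\in\mathcal R$ has a higher level. Then

$$
V_{\bar r}(u)=\langle\bar r,g(u\cdot x)\rangle_P
$$

is negative somewhere. Otherwise every residual would satisfy $\langle\bar r,r\rangle_P\ge-\langle\bar r,y\rangle_P=\|\bar r\|_P^2$, and no student could have a lower training error than this level.

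### F.2 Gradient flow passes every suboptimal level

Consider any absolutely continuous solution of

$$
\dot u_k\in-\frac1P\sum_\mu r^\mu\,\partial g(u_k\cdot x^\mu)\,x^\mu. \tag{19}
$$

An absolutely continuous function has zero derivative almost everywhere on its zero set. Thus $\dot u_k\in L_{F_k}$ for almost all times, and consequently

$$
\dot u_k=-A_{F_k}^*r,\qquad\dot E=-\frac1K\sum_k|\dot u_k|^2,\qquad\frac{d}{dt}V_{\bar r}(u_k)=-A_{F_k}^*\bar r\cdot A_{F_k}^*r .
$$

Assume that $K^{-1}\sum_k|u_k(0)|^2\le2N$. Then $E\le E_0$ for a constant $E_0$. The residual, the total mass and all speeds are bounded. Since $|u_k(t)|\le|u_k(0)|+Ct$, Cauchy–Schwarz gives

$$
\Psi\le C|\dot E|^{1/2}+Ct|\dot E| .
$$

Fix a small $\tau>0$, and consider a window $[t',t'']$ with $t'\ge1/\tau$ and $t''\ge2t'$. Call it *stalled* if $E>E_*+\Gamma/4$ throughout and $E$ decreases by at most $\tau$. In a stalled window, $\int_{t'}^t\Psi\le C\tau t$. By (18) and Hölder's inequality,

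$$
\int_{t'}^t\mathrm{dist}(r,\mathcal R)\le C\tau^{1/3}t .
$$

At some time in $[t',2t']$, the residual is therefore within $C\tau^{1/3}$ of some $\bar r\in\mathcal R$. For small $\tau$, the training error stays within $\Gamma/8$ of the level of $\bar r$ throughout the window. This level exceeds $E_*$, and all other elements of $\mathcal R$ stay at distance at least $c$ from $r$. Hence

$$
\int_{t'}^t\|r-\bar r\|_P\le C\tau^{1/3}t .
$$

Whenever $V_{\bar r}(u_k)<0$, we have $A_{F_k}^*\bar r\ne0$. By finiteness, $|A_{F_k}^*\bar r|^2\ge2c_1>0$. Thus, for small $\tau$ and as long as $V_{\bar r}(u_k)$ has stayed negative since $t'$,

$$
V_{\bar r}(u_k(t))\le V_{\bar r}(u_k(0))+Ct'-2c_1(t-t')+C\tau^{1/3}t\le V_{\bar r}(u_k(0))+C_1t'-c_1t .
$$

Every unit with $V_{\bar r}(u_k(0))<-C_1t'$ therefore keeps $V_{\bar r}(u_k)$ negative throughout the window, and ends with $|u_k(t'')|\ge ct''$.

The function $V_{\bar r}$ is continuous, positively homogeneous and negative somewhere. This condition on $u_k(0)$ thus has Gaussian probability at least $2p(t')>0$, uniformly over the suboptimal $\bar r$. If a fraction $p(t')$ of the units satisfy it, the total mass at time $t''$ is at least $c\,p(t')t''$. This contradicts the mass bound once $t''\ge C_2/p(t')$.

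Now set $t_1=1/\tau$ and $t_{i+1}=\max(2t_i,C_2/p(t_i))$, and take $\lceil E_0/\tau\rceil+1$ consecutive windows. Let $G_K$ be the set of initial conditions satisfying the second-moment bound and these finitely many conditions on fractions. Its probability tends to one by the law of large numbers.

On $G_K$, no window is stalled. The error cannot drop by more than $\tau$ in every window. Hence every solution has $E\le E_*+\Gamma/4$ at the end $T_0$ of the last window.

Finally, fix $K$. The mass bound gives $|u_k|\le CK$, so by (18),

$$
|\dot E|\ge\mathrm{dist}(r,\mathcal R)^3/(CK).
$$

There is no level in $(E_*,E_*+\Gamma)$. So for every $e>0$ there is a time $T(e)$ within which every solution starting from $E\le E_*+\Gamma/2$ reaches $E\le E_*+e$.

### F.3 From gradient flow to SGD

Fix $K$ and an initial condition in $G_K$. In the variables $u$, SGD is an Euler scheme for (19) with time steps $K\eta_t$, plus a martingale. Stop it when it leaves the compact set $\{E\le E_0+1\}$. The stopped martingale has total variance at most $CK^2\eta_*$, so it converges almost surely. By Doob's inequality, its supremum is as small as we wish with probability at least $1-\beta$, provided $\eta_*$ is small.

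The right side of (19) is locally bounded, has convex values and has a closed graph. By Arzelà–Ascoli, on any fixed time interval the interpolated iterates are uniformly close to some solution of (19), once the steps and the oscillation of the martingale are small enough. This is the usual tracking argument for differential inclusions [22]. It is uniform over starting points in a compact set. For a fixed starting point, the solution can be taken to start there.

For small $\eta_*$, SGD thus has $E\le E_*+\Gamma/3$ at time $T_0$. By induction over successive intervals of length $T(\Gamma/4)$, it satisfies the same bound at the end of each interval, and it is never stopped. The steps and the oscillations of the martingale tend to zero, so eventually $E\le E_*+5\Gamma/12$ at all times. Tracking over intervals of length $T(e)$ then gives $\limsup E\le E_*+e$ for every $e>0$. This proves Theorem 3. ∎

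For the Corollary, Lemma 2 gives $\|g(\theta\cdot x)\|_P^2\ge\frac12-\gamma>0$ for all unit $\theta$, and the labels have a density given the inputs. The hypotheses of Theorem 3 therefore hold. If $E(w^t)\to E_*$, the iterates are bounded and all their limit points are global minimisers. Theorem 2 applies to each of them. ∎
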